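\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\BB}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Robl}{\mathfrak R^{\mathrm{obl}}_\delta}
\newcommand{\Radp}{\mathfrak R^{\mathrm{adp}}_\delta}

\title{Sharp Regret Bounds at Every Confidence Level\\ for Infinite-armed Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear contextual bandit, a player repeatedly picks a vector from a changing action set and earns a noisy linear reward. The minimax expected regret with infinite action sets is known to have order $d\sqrt{T\log T}$ in dimension $d$ over a long horizon $T$. We determine the smallest regret that can be guaranteed with probability $1-\delta$, including its leading constants. It equals
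\[
(1+o(1))\Big(d\sqrt{T\ln(T/d^2)}+\sqrt{2dT\ln(1/\delta)}\Big)
\]
as $d\to\infty$, for all $\delta\le 1/2$ at which this quantity is $o(T)$. The upper bound allows adaptively chosen action sets and needs only that the noise has variance at most one. The lower bound uses action sets fixed in advance and Gaussian noise. Hence neither adaptivity nor heavy tails affects the leading term.
\end{abstract}

\section{Introduction}

A linear contextual bandit is played for $T$ time periods. In period $t$ the player is shown a set $D_t\subseteq\mathbb R^d$, picks $x_t\in D_t$, and is paid
\[
r_t=\ip{x_t}{\theta}+\xi_t .
\]
The vector $\theta$ is unknown and $\xi_t$ is centered noise. The player's regret is
\[
R_T:=\sum_{t=1}^T\Delta_t,\qquad \Delta_t:=\max_{x\in D_t}\ip{x-x_t}{\theta}.
\]
For action sets fixed in advance and sub-Gaussian noise, the main theorem of Li, Wang, Chen and Zhou \cite{LWCZ} gives a policy with
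\begin{equation}\label{eq:source}
\E\Big[\max\Big\{R_T-C_1d\sqrt{T\log T\log(1/\delta)}\cdot\log\log(T/\delta),\,0\Big\}\Big]\le C_2\,\delta d\sqrt T .
\end{equation}
Our goal is to find the smallest threshold for which a statement of this kind can hold.

\subsection{Policies, action domains and noise}

Let $\|\cdot\|$ be the Euclidean norm and $\BB$ the closed unit ball of $\mathbb R^d$. Throughout, $\theta\in\BB$ and each $D_t$ is a nonempty closed subset of $\BB$, so $0\le\Delta_t\le2$. A policy may randomize. It knows $d$, $T$ and $\delta\in(0,1/2]$, and it does not see future action sets. Let $\F_t$ be the history just before $x_t$ is drawn, including $D_t$. We consider two classes of instances.
\begin{itemize}
\item In the \emph{oblivious Gaussian} class, the sets $D_t$ are infinite and fixed before play, and the $\xi_t$ are i.i.d.\ $N(0,1)$.
\item In the \emph{adaptive finite-variance} class, $D_t$ may depend on the past, and we require only $\E[\xi_t\mid\F_t,x_t]=0$ and $\E[\xi_t^2\mid\F_t,x_t]\le1$.
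\end{itemize}
The model of \cite{LWCZ} lies between the two. The \emph{minimax quantile} of a class is the infimum of all $r\ge0$ such that some policy has $\Pr[R_T>r]\le\delta$ on every instance in the class. We denote the two minimax quantiles by $\Robl\le\Radp$.

We write $\lesssim$ and $O(\cdot)$ for bounds up to universal constants, and put
\[
\ell:=\ln\frac1\delta,\qquad L:=\ln\frac{T}{d^2},\qquad L_\delta:=\ln\frac{T}{d(d+\ell)},\qquad
\Psi:=d\sqrt{TL}+\sqrt{2dT\ell}.
\]

\subsection{Existing work and our results}

\begin{table}[t]
\centering\small
\caption{Bounds for changing infinite action sets, with $\ell=\ln(1/\delta)$. Entries marked $(\E)$ concern expected regret. The others concern the $(1-\delta)$-quantile. The $o(1)$ terms are as in Theorem~\ref{thm:informal}.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
& Reference & Noise & Bound\\
\midrule
Upper & Abbasi-Yadkori et al.\ \cite{APS11} & sub-Gaussian & $O(\sqrt{dT\log T\,(d\log T+\ell)})$\\
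& Li et al.\ \cite{LWCZ} & sub-Gaussian & $O(d\sqrt{T\ell\log T}\,\log\log(T/\delta))$\\
& Foster et al.\ \cite{FGMZ} & bounded & $O(d\sqrt{T\log T})$ \ $(\E)$\\
& \textbf{this paper} & finite variance & $(1+o(1))\big(d\sqrt{T\ln(T/d^2)}+\sqrt{2dT\ell}\big)$\\
\midrule
Lower & Li et al.\ \cite{LWZ} & sub-Gaussian & $\Omega(d\sqrt{T\log T})$ \ $(\E)$\\
& \textbf{this paper} & Gaussian & $(1-o(1))\big(d\sqrt{T\ln(T/d^2)}+\sqrt{2dT\ell}\big)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the closest results. Li, Wang and Zhou \cite{LWZ} proved that changing action sets force expected regret of order $d\sqrt{T\log T}$ when $T\ge d^{2+\Omega(1)}$. The bound \eqref{eq:source} reaches this order up to an iterated logarithm. For a fixed action set the logarithm is unnecessary \cite{Wang}.

The iterated logarithm was later removed by the reduction to online regression of Foster and Rakhlin \cite{FR}, which was extended to general action sets in \cite{FGMZ,ZFLM}. For bounded rewards, this reduction and Freedman's inequality give the order $d\sqrt{T\log T}+\sqrt{dT\ell}$, so we do not claim that order as new for bounded rewards. Under finite variance, the bounds of \cite{SYKL,LS} have the form $d\sqrt T$ times further logarithmic factors. Minimax quantiles are studied in \cite{MVS} for estimation and in \cite{BZOS} for interactive problems, where the optimal order is obtained for two arms. We know of no earlier matching constants for the present problem at any confidence level.

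\begin{theorem}[Informal]\label{thm:informal}
Suppose that $L_\delta\to\infty$, and that $d\to\infty$ or $\ell/(dL)\to\infty$. Then $\Robl$ and $\Radp$ both equal $(1+o(1))\Psi$.
\end{theorem}

The condition $L_\delta\to\infty$ says only that the regret in question is $o(T)$. The agreement of the two classes relies on the action sets being large. With few arms per period, Jin \cite{Jin} showed that adaptive action sets cost a polynomial factor.

\subsection{Proof techniques}

\paragraph{Weights that are powers of a quadratic.}
We estimate $\theta$ by the mean of a distribution that is updated multiplicatively, as in Vovk's aggregating approach \cite{Vovk}. Each multiplier is the $(-p)$-th power of a quadratic in the reward, so the analysis uses only two moments of the noise. The update rests on a family of inequalities (Lemma~\ref{lem:quad}) that contains Catoni's \cite{Catoni} at $p=1$ and Delyon's \cite{Delyon} as $p\to0$. Tuning $p$ to $\delta$ gives both constants in $\Psi$ at once. Actions are drawn by the log-determinant rule of \cite{FGMZ}. A crude confidence region, built from past predictions as in \cite{APS12}, isolates the few periods in which prediction errors can be large.

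\paragraph{Growing balls in place of an adaptive adversary.}
The lower bound combines ball-shaped action sets \cite{RT} with geometrically growing scales \cite{LWZ}. Over a short block of periods, regret splits into the spread of the actions around their average and the error of that average. The average carries information about only one direction, so in high dimension the player learns only through the spread. Both parts must be paid for, and balancing them gives the constant $1$ without any reaction to the player's actions.

\paragraph{Rare events as inflated noise.}
To reach probability $\delta$, we pull each reward toward its posterior prediction. The altered game is equivalent to one with noise level $\sigma\ge1$, which multiplies the regret by about $\sigma$. The alteration costs about $(\sigma-1)^2dL/2$ in log-likelihood. Equating this cost with $\ell$ shows that the two terms of $\Psi$ add.

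\section{Algorithm design and main results}

Assume $L_\delta\ge1$. Algorithm~\ref{alg} uses the parameters
\begin{gather*}
\tau=\frac1{L_\delta},\qquad h=\frac d{\sqrt T},\qquad H=d\ln\Big(1+\frac1h\Big),\qquad p=\sqrt{\frac H\ell},\qquad \mu=\sqrt{\frac{2\ell}{dT}},\\
\beta_0=\frac{2p+1}6,\qquad \beta_1=\frac{p+2}6,\qquad B=250\Big[(1+p)\Big(\frac Hp+\ln\frac T\delta\Big)+d\Big],
\end{gather*}
and the functions
\[
a(\omega)=\frac1{(1+p)(1+\omega)^3},\qquad b(\omega)=a(\omega)\big[\beta_1\omega(1+\omega)+\beta_0(1+\omega)^3\big].
\]
For a compact set $D$, let $\mathrm{LD}(D,\hat\theta,\gamma)$ be a distribution $P$ on $D$ that maximizes
\begin{equation}\label{eq:ld}
\E_{x\sim P}\ip{x}{\hat\theta}+\frac1{2\gamma}\ln\det\mathrm{Cov}(P).
\end{equation}
The determinant is taken on the span of $D-D$. All selections are made measurably.

\begin{algorithm}[t]
\caption{Quadratic-power weights with log-determinant sampling}\label{alg}
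\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe $D_t$. Let $\Theta_t=\{\phi\in\BB:\sum_{s<t}\ip{x_s}{\phi-\hat\theta_s}^2\le B\}$ and $\Theta_t^+=\Theta_t+h\BB$.
\STATE If $\Theta_t$ is empty, play arbitrarily in all remaining periods.
\STATE Let $\pi_t$ have density proportional to $\prod_{s<t}g_s(\phi)^{-p}$ on $\Theta_t^+$, and let $\hat\theta_t$ be its mean.
\IF{some $x\in D_t$ and $\phi,\phi'\in\Theta_t$ satisfy $\ip{x}{\phi-\phi'}>\tau$}
\STATE Play such an $x$ as $x_t$ and set $\omega_t=4$ (a \emph{forced} period).
\ELSE
\STATE Play $x_t\sim\mathrm{LD}(D_t,\hat\theta_t,a(3\tau)/\mu)$ and set $\omega_t=3\tau$ (a \emph{sampled} period).
\ENDIF
\STATE Observe $r_t$. With $u_t(\phi)=\ip{x_t}{\phi-\hat\theta_t}$, $v_t=\E_{\pi_t}u_t^2$ and $\nu_t=r_t-\ip{x_t}{\hat\theta_t}$, define
\[
z_t=a(\omega_t)\big[-\nu_tu_t+b(\omega_t)(u_t^2-v_t)\big],\qquad g_t=1+z_t+\beta_1z_t^2+\beta_0\E_{\pi_t}z_t^2 .
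\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

To first order, $g_t^{-p}$ moves weight toward the parameters that explain the residual $\nu_t$. The quadratic terms limit the effect of an outlying reward. Our main results are the following two theorems.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for all $d\ge1$, $T$ and $\delta\in(0,1/2]$ with $L_\delta\ge1$, Algorithm~\ref{alg} satisfies
\[
\Pr\Big[R_T>\Big(1+\frac C{L_\delta}\Big)\Psi\Big]\le\delta
\qquad\text{and}\qquad
\E\Big[\max\Big\{R_T-\Big(1+\frac C{L_\delta}\Big)\Psi,\,0\Big\}\Big]\le3\delta\sqrt{dT}
\]
on every adaptive finite-variance instance.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following hold for $\delta\in(0,1/2]$ and $L_\delta\ge2$.
\begin{enumerate}
\item[(a)] For $d\ge2$, \ $\displaystyle\Robl\ge\Big(1-C\sqrt{\frac{\ln d}d}-C\,\frac{\ln L_\delta}{L_\delta}\Big)\Psi$.
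\item[(b)] For $d\ge1$, \ $\Robl\ge\sqrt{2dT\ell}-\sqrt{2dT\ln(6d)}$.
\end{enumerate}
\end{theorem}

Together they prove Theorem~\ref{thm:informal}. We record three further consequences.
\begin{enumerate}
\item[i.] For all $d$ and $T$, regret $O(d\sqrt{T\ln(e+T/d^2)}+\sqrt{dT\ell})$ is attainable with probability $1-\delta$ under finite variance. When $L_\delta<1$ this follows from $R_T\le2T$. The threshold in \eqref{eq:source} is larger by a factor of order at least $\sqrt{\min\{\ell,d\log T\}}\,\log\log(T/\delta)$.
\item[ii.] The threshold $\Psi$ is also optimal for statements of the form \eqref{eq:source}. If a policy has $\E[\max\{R_T-U,0\}]\le C_2\delta d\sqrt T$ on all instances, then Markov's inequality gives $U+C_2d\sqrt T\ge\Robl$. Hence $U\ge(1-o(1))\Psi$ in the regime of Theorem~\ref{thm:informal}.
\item[iii.] As $d\to\infty$ and $T/d^2\to\infty$, the minimax expected regret in the oblivious model of \cite{LWCZ} is $(1+o(1))d\sqrt{TL}$. The upper bound is Theorem~\ref{thm:upper} with $\delta=1/2$. The lower bound is Lemma~\ref{lem:total} below, where $\delta=1/2$ gives $\sigma=1$.
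\end{enumerate}

\section{Proof of Theorem~\ref{thm:upper}}

Write $a_t=a(\omega_t)$ and $e_t=u_t(\theta)=\ip{x_t}{\theta-\hat\theta_t}$. From $L\ge L_\delta\ge1$ and $e^{x/2}\ge x$ we get
\begin{equation}\label{eq:params}
T\ge4,\qquad h\le\tau\le1,\qquad \mu\le2\tau,\qquad dL\le2H\le d(L+2).
\end{equation}
The sets $\Theta_t$ and $\Theta_t^+$ are convex and decrease with $t$, and $\hat\theta_t\in\Theta_t^+$. The width of $\Theta_t^+$ along $x_t$ is at most $2+2h$ in every period, and at most $\tau+2h$ in a sampled period. Therefore
\begin{equation}\label{eq:width}
|u_t(\phi)|\le\omega_t\quad\text{for all }\phi\in\Theta_t^+ .
\end{equation}

\subsection{A confidence region for $\theta$}

The first lemma shows that the total weight never increases, whatever reward is observed.

\begin{lemma}\label{lem:quad}
Let $p>0$ and let $z$ be a bounded random variable with mean zero. Then $g=1+z+\beta_1z^2+\beta_0\E z^2$ is positive and $\E g^{-p}\le1$.
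\end{lemma}

\begin{proof}
The quadratics $Q_1(y)=1+y+\beta_1y^2$ and $Q_0(y)=1-py+p\beta_0y^2$ have negative discriminants, so both are positive. Let $F=p\ln Q_1+\ln Q_0$. Expanding the derivative gives
\[
\frac{Q_0Q_1F'}{p}=(2\beta_0+2\beta_1-p-1)y+\big((p+2)\beta_0-(2p+1)\beta_1\big)y^2+2(p+1)\beta_0\beta_1y^3 .
\]
The first two coefficients vanish, so $F'(y)$ has the sign of $y$. Hence $F\ge F(0)=0$, which means $Q_1^{-p}\le Q_0$ on $\mathbb R$.

Put $c=1+\beta_0\E z^2\ge1$. Then $g\ge c\,Q_1(z/c)>0$, and
\[
\E g^{-p}\le c^{-p}\,\E Q_0(z/c)=c^{-p}\Big(1+p\,\frac{c-1}{c^2}\Big)\le\exp\Big(p\Big[\frac{c-1}{c^2}-\ln c\Big]\Big)\le1,
\]
where the last step uses $\ln c\ge(c-1)/c$.
\end{proof}

When $\theta\in\Theta_t$, the ball $\theta+h\BB$ lies in $\Theta_t^+$. Let $G_t$ be the average of $g_t$ over this ball. The next two lemmas bound $G_t$ from below on every sample path and from above in expectation.

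\begin{lemma}\label{lem:path}
If $\theta\in\Theta_t$, then $\prod_{s\le t}G_s\ge e^{-H/p}$.
\end{lemma}

\begin{proof}
Since $\E_{\pi_s}z_s=0$, Lemma~\ref{lem:quad} gives $\E_{\pi_s}g_s^{-p}\le1$. The sets $\Theta_s^+$ decrease, so by induction
\[
\int_{\Theta_t^+}\prod_{s\le t}g_s(\phi)^{-p}\,\mathrm d\phi\le\mathrm{vol}\big((1+h)\BB\big).
\]
For $\phi$ uniform on $\theta+h\BB$, this gives $\E_\phi\prod_{s\le t}g_s(\phi)^{-p}\le(1+1/h)^d=e^H$. Two applications of Jensen's inequality yield $\sum_{s\le t}\ln G_s\ge\sum_{s\le t}\E_\phi\ln g_s(\phi)\ge-H/p$.
\end{proof}

\begin{lemma}\label{lem:drift}
If $\theta\in\Theta_t$, then $\displaystyle\E[G_t\mid\F_t,x_t]\le1-\frac{a_t}2\Big(e_t^2-\frac dT\Big)$.
\end{lemma}

\begin{proof}
Drop the index $t$, write $b=b(\omega)$, and let $\E$ denote expectation given $(\F_t,x_t)$. Put $\Gamma=(1+\omega)^3$ and $\eta=\omega(1+\omega)$. Since $\beta_0+\beta_1=(1+p)/2$, we have $a\Gamma(\beta_0+\beta_1)=1/2$. In particular $b=a(\beta_1\eta+\beta_0\Gamma)\le1/2$.

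Fix $\phi\in\Theta_t^+$ and let $u=u(\phi)$. We have $\E\nu=e$. By \eqref{eq:width}, $\E\nu^2\le1+\omega^2$ and $(u^2-v)^2\le\omega^2(u^2+v)$. The inequality $(x+y)^2\le(1+\omega)x^2+(1+1/\omega)y^2$ now gives
\[
\E z(\phi)^2\le a^2\big[(1+\omega)(1+\omega^2)u^2+\eta(u^2+v)\big]=a^2\big[(\Gamma-\eta)u^2+\eta v\big].
\]
Averaging over $\phi\sim\pi_t$ gives $\E\,\E_{\pi_t}z^2\le a^2\Gamma v$. Consequently,
\begin{align*}
\E g(\phi)&\le1-aue+ab(u^2-v)+a^2\beta_1(\Gamma-\eta)u^2+a^2(\beta_1\eta+\beta_0\Gamma)v\\
&=1-aue+a^2\Gamma(\beta_0+\beta_1)u^2\\
&=1-\frac a2e^2+\frac a2\ip{x_t}{\phi-\theta}^2 .
\end{align*}
The terms in $v$ cancel by the choice of $b$. Finally, the average of $\ip{x_t}{\phi-\theta}^2$ over $\theta+h\BB$ is $h^2\|x_t\|^2/(d+2)\le d/T$.
\end{proof}

\begin{lemma}\label{lem:conf}
The event $\mathcal E=\{\theta\in\Theta_T\}$ has probability at least $1-\delta/T$.
\end{lemma}

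\begin{proof}
By Lemma~\ref{lem:drift} and $(1-y)e^y\le1$, the process
\[
M_t=\prod_{s\le t:\ \theta\in\Theta_s}G_s\exp\Big(\frac{a_s}2\Big(e_s^2-\frac dT\Big)\Big)
\]
is a nonnegative supermartingale with $M_0=1$. If $\mathcal E$ fails, then $\theta\in\Theta_t\setminus\Theta_{t+1}$ for some $t$, and so $\sum_{s\le t}e_s^2>B$. Since $1/125\le(1+p)a_s\le1$, Lemma~\ref{lem:path} gives
\[
\ln M_t\ge-\frac Hp+\frac B{250(1+p)}-\frac d{2(1+p)}\ge\ln\frac T\delta .
\]
Ville's inequality (Appendix~\ref{app:tools}) completes the proof.
\end{proof}

\subsection{Regret in a single time period}

We use the following property of the log-determinant rule. It is Lemma~2 of \cite{FGMZ} with a different normalization, and Appendix~\ref{app:omitted} repeats the short proof.

\begin{lemma}[\cite{FGMZ}]\label{lem:ld}
If $P=\mathrm{LD}(D,\hat\theta,\gamma)$, then for all $\theta\in\mathbb R^d$ and $x^*\in D$,
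\[
\E_{x\sim P}\ip{x^*-x}{\theta}\le\frac d{2\gamma}+\frac\gamma2\,\E_{x\sim P}\ip{x}{\theta-\hat\theta}^2 .
\]
\end{lemma}

For the rest of this section let $a=a(3\tau)$. Let $\Delta_t'=\Delta_t$ in sampled periods and $\Delta_t'=0$ otherwise. The negative term in Lemma~\ref{lem:drift} pays for the squared error in Lemma~\ref{lem:ld}, as follows.

\begin{lemma}\label{lem:step}
If $\theta\in\Theta_t$, then
\[
\E\big[(1+\mu\Delta_t')G_t\mid\F_t\big]\le1+\frac WT,\qquad\text{where}\quad W:=\frac\ell a+\frac{(1+2\mu)ad}2 .
\]
\end{lemma}

\begin{proof}
In a forced period the claim follows from Lemma~\ref{lem:drift} and $a_t\le a$. In a sampled period, Lemma~\ref{lem:drift} and $0\le\Delta_t\le2$ bound the left side by
\[
1+\E\Big[\mu\Delta_t-\frac a2e_t^2\Bigm|\F_t\Big]+\frac{(1+2\mu)ad}{2T}.
\]
By Lemma~\ref{lem:ld} with $\gamma=a/\mu$, the middle term is at most $d\mu^2/(2a)=\ell/(aT)$.
\end{proof}

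\subsection{Counting the forced periods, and putting everything together}

An elliptical potential argument in the style of \cite{APS11} shows that forced periods are rare.

\begin{lemma}\label{lem:forced}
The number $T_{\mathrm f}$ of forced periods always satisfies $T_{\mathrm f}\le81dB/\tau^4\lesssim\tau\Psi$.
\end{lemma}

\begin{proof}
Let $V_t=BI+\sum x_sx_s^\top$, where the sum is over forced periods $s<t$. Any $\phi,\phi'\in\Theta_t$ satisfy $(\phi-\phi')^\top V_t(\phi-\phi')\le4B+4B$. If period $t$ is forced, the Cauchy--Schwarz inequality gives $x_t^\top V_t^{-1}x_t>\tau^2/(8B)$. Each forced period thus multiplies the determinant by at least $1+\tau^2/(8B)$, while $\det V_{T+1}\le(B+T_{\mathrm f}/d)^d$. Since $B\ge1$ and $\ln(1+y)\le\sqrt y$,
\[
\frac{T_{\mathrm f}\tau^2}{9B}\le T_{\mathrm f}\ln\Big(1+\frac{\tau^2}{8B}\Big)\le d\ln\Big(1+\frac{T_{\mathrm f}}{dB}\Big)\le\sqrt{\frac{dT_{\mathrm f}}B}.
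\]
This proves the first inequality.

For the second, note that $(1+p)(H/p+\ell)=(\sqrt H+\sqrt\ell)^2$, that $1+p\lesssim\sqrt{dL}$, and that $\ln T=L+2\ln d\lesssim L\sqrt d$. Hence $B\lesssim dL^{3/2}+\ell$, and
\[
dB\lesssim Le^{-L/2}\,d\sqrt{TL}+e^{-L_\delta/2}\sqrt{dT\ell}\lesssim\tau^5\Psi . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Y=\prod_{t\le T:\,\theta\in\Theta_t}(1+\mu\Delta_t')G_t$. Lemma~\ref{lem:step} gives $\E Y\le e^W$. Put
\[
\chi:=\frac{1+2\mu}\mu\le\sqrt{dT}+2\le2\sqrt{dT}.
\]
We have $\ln(1+\mu x)\ge x/\chi$ for $x\in[0,2]$. So on $\mathcal E$, Lemma~\ref{lem:path} gives $\ln Y\ge\chi^{-1}\sum_t\Delta_t'-H/p$. On $\mathcal E$ we also have $R_T\le\sum_t\Delta_t'+2T_{\mathrm f}$. Markov's inequality for $Y$ therefore shows, for all $y\ge0$, that
\begin{equation}\label{eq:tail}
\Pr\big[\mathcal E\cap\{R_T>U+\chi y\}\big]\le\delta e^{-y},\qquad U:=\chi\Big(\frac Hp+\ell+W\Big)+\frac{162dB}{\tau^4}.
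\end{equation}

To evaluate $U$, let $S=\sqrt\ell\,(\sqrt H+\sqrt\ell)$. The choice of $p$ and \eqref{eq:params} give
\[
\frac Hp+\ell=S,\qquad\frac\ell a=(1+3\tau)^3S,\qquad ad\le\frac{d\ell}S\le\frac{dS}H\le2\tau S .
\]
Moreover $2S/\mu=\sqrt{2dTH}+\sqrt{2dT\ell}\le(1+\tau)\Psi$. With $\mu\le2\tau$ and Lemma~\ref{lem:forced}, we conclude that $U\le(1+O(\tau))\Psi$. Since $2\chi/T\le4\le4\tau\Psi$, there is a universal $C$ with $U+2\chi/T\le(1+C\tau)\Psi$.

Take $y=2/T$ in \eqref{eq:tail} and apply Lemma~\ref{lem:conf}. This gives
\[
\Pr[R_T>(1+C\tau)\Psi]\le\delta e^{-2/T}+\delta/T\le\delta .
\]
Integrating \eqref{eq:tail} over $y$, and using $R_T\le2T$ outside $\mathcal E$, gives $\E[\max\{R_T-U,0\}]\le\delta\chi+2\delta\le3\delta\sqrt{dT}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We prove part (a) here and part (b) in Appendix~\ref{app:omitted}. Fix a policy and let
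\[
\eps:=10\max\Big\{\sqrt{\frac{\ln d}d},\ \frac{\ln L_\delta}{L_\delta}\Big\},\qquad\zeta:=\sqrt{2\ln(8/\eps)},\qquad n:=d-1 .
\]
We may assume $\eps\le1/100$, since otherwise the claim is trivial for $C\ge1000$. Then $d$ and $L_\delta$ both exceed $100$.

\subsection{The instances}

Choose $\sigma\in[1,1+\sqrt{\ell/d}]$ so that, with $\bar L:=\ln(T/(d^2\sigma^2))$,
\begin{equation}\label{eq:sigma}
(\sigma-1)(1+\eps)\sqrt{d\bar L}=\max\{\sqrt{2\ell}-\zeta,\,0\}.
\end{equation}
Such a $\sigma$ exists by continuity. Indeed $\bar L\ge L_\delta-1$ on the whole interval, so the left side goes from $0$ to at least $\sqrt{2\ell}$. Since $(\ln x)/x$ decreases for $x\ge e$, we have
\begin{equation}\label{eq:eps}
\eps\bar L\ge6\ln\bar L,\qquad\eps^2d\ge100\ln d .
\end{equation}
We use $K$ blocks of $N$ periods each, with
\[
K=\Big\lfloor\frac{(1-2\eps)\bar L}\eps\Big\rfloor,\quad N=\Big\lfloor\frac TK\Big\rfloor,\quad A=\frac{n\sigma}{\sqrt{N\eps}},\quad\rho_k=\eps(1-\eps)^{(k-1)/2},\quad\lambda_k=\frac A{\rho_k}
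\]
for $1\le k\le K$. Since $K\le\bar L/\eps\le\eps d\bar L\le\eps T$ and $-\ln(1-\eps)\le\eps/(1-\eps)$,
\begin{equation}\label{eq:blocks}
KN\ge(1-\eps)T,\qquad K\eps\ge(1-3\eps)\bar L,\qquad(1-\eps)^{-K}\le e^{(1-\eps)\bar L}.
\end{equation}
Also $A^2\le2d^2\sigma^2K/(T\eps)\le2\bar L\eps^{-2}e^{-\bar L}$. With \eqref{eq:eps}, which implies $1/\eps\le\bar L$, this gives
\begin{equation}\label{eq:lambda}
\lambda_k^2\le2\bar L\eps^{-4}e^{-\eps\bar L}\le2/\bar L\le1/4 .
\end{equation}

The instance is random and is drawn before play begins. Put $\rho_{K+1}=0$. Let $c_1=0,c_2,\dots,c_{K+1}$ be a random walk in $\mathbb R^n$ with independent increments
\[
c_{k+1}-c_k\sim N\big(0,(\rho_k^2-\rho_{k+1}^2)I/n\big).
\]
Set $\vartheta=c_{K+1}$ and $w_k=\vartheta-c_k$. Then $w_k\sim N(0,\rho_k^2I/n)$ is independent of $c_1,\dots,c_k$. The parameter is $\theta=(1/2,\vartheta)$, and in block $k$ the action set is
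\[
D_t=\big\{\lambda_k(-2\ip{c_k}{q},\,q):\ q\in\mathbb R^n,\ \|q\|\le1\big\}.
\]
The action indexed by $q$ has mean reward $\lambda_k\ip{q}{w_k}$. We write $q_t$ for the index of $x_t$ and $k(t)$ for the block of period $t$. Periods after $KN$ reuse the last action set. We count only the regret $R\le R_T$ of the first $KN$ periods.

Call the instance \emph{valid} if $\max_{k\le K+1}\|c_k\|\le1/2$. By \eqref{eq:lambda}, a valid instance has $\theta\in\BB$ and $D_t\subseteq\BB$. By Doob's inequality, validity fails with probability at most $4\eps^2\le\eps/16$. On action sets outside $\BB$ we extend the policy in any fixed way.

Let $\PP$ be the joint law of the walk, the policy's random seed and $r_1,\dots,r_{KN}$ under standard Gaussian noise. We define a second law $\QQ$ by changing only the rewards. In period $t$ of block $k$, draw a fresh $\xi_t\sim N(0,1)$ and set
\[
y_t=\lambda_k\ip{q_t}{w_k}+\sigma\xi_t,\qquad\hat y_t=\lambda_k\ip{q_t}{m_t-c_k},\qquad r_t=\hat y_t+\frac{y_t-\hat y_t}\sigma .
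\]
Here $m_t=\E_\QQ[\vartheta\mid\mathcal H_t]$, and $\mathcal H_t$ is generated by the seed, $c_1,\dots,c_k$ and $y_1,\dots,y_{t-1}$. By induction, $q_t$ is $\mathcal H_t$-measurable, and $r_t$ and $y_t$ determine each other given $\mathcal H_t$. By Bayes' rule, the law of $\vartheta$ given $\mathcal H_t$ under $\QQ$ is Gaussian with mean $m_t$ and precision matrix
\begin{equation}\label{eq:precision}
\Lambda_t=\frac n{\rho_k^2}I+\frac1{\sigma^2}\sum_{s<t}\lambda_{k(s)}^2q_sq_s^\top .
\end{equation}
When $\sigma=1$ we have $\QQ=\PP$.

\subsection{Regret in a single block}

Define the average index in block $k$, its spread, and a discounted sum of past spreads:
\[
\bar q_k=\frac1N\sum_{t:k(t)=k}q_t,\qquad s_k=\frac1N\sum_{t:k(t)=k}\|q_t-\bar q_k\|^2\in[0,1],\qquad\tilde s_k=\eps\sum_{i\le k}(1-\eps)^{k-i}s_i .
\]
The next lemma says that a player with little past spread cannot aim well.

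\begin{lemma}\label{lem:block}
For each $k$, with $\QQ$-probability at least $1-\eps^3/16$, the regret in block $k$ is at least
\[
(1-\eps)^5\,\frac{NA}2\Big(s_k+\frac{\eps^2}{2\eps^2+\tilde s_k}\Big).
\]
\end{lemma}

\begin{proof}
Let $\hat w_k=w_k/\|w_k\|$. Since $\|q_t\|\le1$, we have $1-\ip{q_t}{\hat w_k}\ge\frac12\|q_t-\hat w_k\|^2$. So the regret in block $k$ is
\begin{equation}\label{eq:split}
\lambda_k\|w_k\|\sum_{t:k(t)=k}\big(1-\ip{q_t}{\hat w_k}\big)\ge\frac{N\lambda_k\|w_k\|}2\big(s_k+\|\bar q_k-\hat w_k\|^2\big).
\end{equation}

Let $J=\lceil2\eps^{-1}\ln(1/\eps)\rceil$. Then $(1-\eps)^J\le\eps^2$, and \eqref{eq:eps} gives $J\le2\eps^{-1}\ln d\le\eps n$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{\bar q_i:k-J<i\le k\}$. Its rank is at least $(1-\eps)n$, and $\|\bar q_k-\hat w_k\|\ge\|\Pi\hat w_k\|$. Let $t$ be the last period of block $k$, so that $\Pi$ is $\mathcal H_t$-measurable.

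We bound the trace of $\Pi\Lambda_t\Pi$. The sum of $\|\Pi q_s\|^2$ over block $i$ is at most $Ns_i$ if $k-J<i\le k$, and at most $N$ otherwise. Also $N\rho_k^2\lambda_i^2/\sigma^2=(1-\eps)^{k-i}n^2/\eps$. Hence \eqref{eq:precision} gives
\[
\rho_k^2\tr(\Pi\Lambda_t\Pi)\le n^2+\frac{n^2}\eps\sum_{i\le k}(1-\eps)^{k-i}s_i+\frac{n^2}\eps\cdot\frac{(1-\eps)^J}\eps\le n^2\Big(2+\frac{\tilde s_k}{\eps^2}\Big).
\]

Apply Lemma~\ref{lem:smallball} to $w_k$ conditionally on $\mathcal H_t$, and apply \eqref{eq:chi} to $\|w_k\|^2$. Outside an event of probability at most $3e^{-n\eps^2/8}\le3d^{-6}\le\eps^3/16$, we obtain
\[
\|\Pi w_k\|^2\ge(1-\eps)^3\frac{\rho_k^2\,\eps^2}{2\eps^2+\tilde s_k}\qquad\text{and}\qquad1-\eps\le\frac{\|w_k\|^2}{\rho_k^2}\le1+\eps .
\]
In that case $\lambda_k\|w_k\|\ge(1-\eps)A$ and $\|\Pi\hat w_k\|^2\ge(1-\eps)^4\eps^2/(2\eps^2+\tilde s_k)$. Substituting into \eqref{eq:split} proves the lemma.
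\end{proof}

\begin{lemma}\label{lem:total}
The event $\mathcal A_0=\{\text{the instance is valid and }R\ge(1-15\eps)\Psi\}$ satisfies $\QQ(\mathcal A_0)\ge1-\eps/8$.
\end{lemma}

\begin{proof}
By Markov's inequality, the bound of Lemma~\ref{lem:block} fails in more than $\eps^2K$ blocks with probability at most $\eps/16$. Suppose that this does not happen and that the instance is valid.

Since $\eps^2/y\ge2\eps-y$ for $y>0$, the bracket in Lemma~\ref{lem:block} is at least $s_k-\tilde s_k+2\eps-2\eps^2$. This last expression never exceeds $2$, and the failing blocks have nonnegative regret. Using $\sum_k\tilde s_k\le\sum_ks_k$, we get
\begin{align*}
R&\ge(1-\eps)^5\frac{NA}2\big(2K\eps-2K\eps^2-2K\eps^2\big)\\
&=(1-\eps)^5(1-2\eps)\,n\sigma\sqrt{KN\cdot K\eps}\ \ge\ (1-12\eps)\,\sigma d\sqrt{T\bar L}.
\end{align*}
The last step uses \eqref{eq:blocks} and $n\ge(1-\eps)d$.

It remains to compare this with $\Psi$. We have $\sqrt L=\sqrt{\bar L+2\ln\sigma}\le(1+\eps\sigma)\sqrt{\bar L}$. By \eqref{eq:eps} we have $\zeta\le\eps\sqrt d$, so \eqref{eq:sigma} gives $\sqrt{2\ell}\le[\eps+(\sigma-1)(1+\eps)]\sqrt{d\bar L}$. Adding the two terms, $\Psi\le(1+3\eps)\sigma d\sqrt{T\bar L}$, and the lemma follows.
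\end{proof}

\subsection{Changing the measure, and putting everything together}

Let $f_t=\lambda_{k(t)}\ip{q_t}{\vartheta-m_t}/\sigma$. This is a function of the walk, the seed and $r_1,\dots,r_{t-1}$. Under $\QQ$ we have $r_t=\ip{x_t}{\theta}-(\sigma-1)f_t+\xi_t$, so
\begin{equation}\label{eq:lr}
\ln\frac{\mathrm d\QQ}{\mathrm d\PP}=\frac{(\sigma-1)^2}2\sum_{t\le KN}f_t^2-(\sigma-1)\sum_{t\le KN}f_t\xi_t .
\end{equation}

\begin{lemma}\label{lem:energy}
$\E_\QQ\sum_{t\le KN}f_t^2\le(1+\eps)d\bar L$.
\end{lemma}

\begin{proof}
Let $\kappa_t=\E_\QQ[f_t^2\mid\mathcal H_t]=\sigma^{-2}\lambda_{k(t)}^2q_t^\top\Lambda_t^{-1}q_t$. Then $\kappa_t\le A^2=\eps^2\lambda_1^2\le\eps$, so $\kappa_t\le(1+\eps)\ln(1+\kappa_t)$. Observation $t$ multiplies the determinant of the precision matrix by $1+\kappa_t$, and a change of block can only increase the determinant. Bound the final determinant through the trace, and use \eqref{eq:blocks} and \eqref{eq:lambda}:
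\[
\prod_{t\le KN}(1+\kappa_t)\le\Big(\frac{\rho_1^2}{\rho_K^2}+\frac{\eps^2T}{4\sigma^2n^2}\Big)^n\le\big(e^{(1-\eps)\bar L}+\eps^2e^{\bar L}\big)^n\le e^{d\bar L}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We show that $\PP(\mathcal A_0)>\delta$. If $\sigma=1$, this is Lemma~\ref{lem:total}. Otherwise, let
\[
\mathcal A=\mathcal A_0\cap\Big\{\sum_{t\le KN}f_t^2\le(1+\eps)^2d\bar L\Big\}.
\]
By Lemma~\ref{lem:energy} and Markov's inequality, the second event has $\QQ$-probability at least $\eps/(1+\eps)\ge\eps/2$. With Lemma~\ref{lem:total}, we get $\QQ(\mathcal A)\ge3\eps/8=3e^{-\zeta^2/2}$. By \eqref{eq:sigma} and \eqref{eq:lr}, Lemma~\ref{lem:change} applies with $\alpha_t=(\sigma-1)f_t$ and $\alpha=\sqrt{2\ell}-\zeta$. It gives $\PP(\mathcal A)\ge2e^{-\ell}=2\delta$.

Hence there is a valid realization of the walk, conditionally on which $R_T\ge(1-15\eps)\Psi$ with probability greater than $\delta$. This realization fixes $\theta$ and all the action sets, so it is an oblivious Gaussian instance. The policy was arbitrary, and therefore $\Robl\ge(1-15\eps)\Psi$.
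\end{proof}

\section{Conclusions}

We identified the minimax quantile of regret for infinite-armed linear contextual bandits as $(1+o(1))(d\sqrt{T\ln(T/d^2)}+\sqrt{2dT\ln(1/\delta)})$, in high dimension or at very high confidence. Two questions remain. When $d$ and $\delta$ are fixed and $T\to\infty$, our bounds determine the oblivious constant only up to a relative error $O(\sqrt{\ln d/d})$. We also make no claim about the running time of Algorithm~\ref{alg}, and a fast policy with the same guarantee would be of interest.

\appendix

\section{Probability tools}\label{app:tools}

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches a level $x>0$ with probability at most $1/x$. We also use the chi-squared bound \cite[Example 2.11]{Wain}
\begin{equation}\label{eq:chi}
\Pr\big[|\chi^2_n/n-1|\ge\eps\big]\le2e^{-n\eps^2/8},\qquad0<\eps<1 .
\end{equation}

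\begin{lemma}\label{lem:smallball}
Let $X$ be Gaussian with any mean and precision matrix $\Lambda\succ0$. Let $\Pi$ be an orthogonal projection of rank $j\ge1$. Then for $0<\eps<1$,
\[
\Pr\Big[\|\Pi X\|^2\le\frac{(1-\eps)j^2}{\tr(\Pi\Lambda\Pi)}\Big]\le e^{-j\eps^2/4}.
\]
\end{lemma}

\begin{proof}
Given $(I-\Pi)X$, the vector $\Pi X$ is Gaussian on the range of $\Pi$ with precision $\Pi\Lambda\Pi$. Let $\gamma_1,\dots,\gamma_j$ be the eigenvalues of this precision and $\bar\gamma$ their average. A scalar Gaussian $Z$ with variance $1/\gamma$ and any mean has $\E e^{-sZ^2/2}\le(1+s/\gamma)^{-1/2}$ for $s>0$. Since $\gamma\mapsto\ln(1+s/\gamma)$ is convex,
\[
\E e^{-s\|\Pi X\|^2/2}\le\prod_i(1+s/\gamma_i)^{-1/2}\le(1+s/\bar\gamma)^{-j/2}.
\]
Take $s=\bar\gamma\eps/(1-\eps)$. Markov's inequality bounds the probability by $\exp(\frac j2[\eps+\ln(1-\eps)])\le e^{-j\eps^2/4}$.
\end{proof}

\begin{lemma}\label{lem:change}
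Suppose that $\ln(\mathrm d\QQ/\mathrm d\PP)=\frac12\sum_t\alpha_t^2-\sum_t\alpha_t\xi_t$, where the sums are finite, $\alpha_t$ is predictable, and under $\QQ$ each $\xi_t$ is standard normal given the past. Let $\alpha,\zeta>0$. If $\mathcal A\subseteq\{\sum_t\alpha_t^2\le\alpha^2\}$ and $\QQ(\mathcal A)\ge3e^{-\zeta^2/2}$, then $\PP(\mathcal A)\ge2e^{-(\alpha+\zeta)^2/2}$.
\end{lemma}

\begin{proof}
For $s=\zeta/\alpha$, the variable $\exp(-s\sum_t\alpha_t\xi_t-\frac{s^2}2\sum_t\alpha_t^2)$ has $\QQ$-mean one. By Markov's inequality,
\[
\QQ\Big(\mathcal A\cap\Big\{-\sum_t\alpha_t\xi_t>\alpha\zeta\Big\}\Big)\le e^{-\zeta^2/2}.
\]
The rest of $\mathcal A$ has $\QQ$-probability at least $2e^{-\zeta^2/2}$, and on it $\mathrm d\PP/\mathrm d\QQ\ge e^{-\alpha^2/2-\alpha\zeta}$.
\end{proof}

\section{Omitted proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:ld}]
Let $j\le d$ be the dimension of the span of $D-D$. The case $j=0$ is trivial. Otherwise the objective \eqref{eq:ld} is upper semicontinuous on the weakly compact set of distributions on $D$, and it is finite somewhere. So a maximizer $P$ exists, and its covariance $\Sigma$ is invertible on that span.

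Let $\bar x$ be the mean of $P$ and put $y=x^*-\bar x$. Mixing $P$ with a point mass of weight $s$ at $x^*$ gives mean $\bar x+sy$ and covariance $(1-s)\Sigma+s(1-s)yy^\top$. The derivative of \eqref{eq:ld} at $s=0$ is nonpositive, so
\[
\ip{y}{\hat\theta}+\frac{y^\top\Sigma^{-1}y-j}{2\gamma}\le0 .
\]
By the Cauchy--Schwarz and AM--GM inequalities,
\[
\ip{y}{\theta-\hat\theta}\le\frac{y^\top\Sigma^{-1}y}{2\gamma}+\frac\gamma2\,\mathrm{Var}_{x\sim P}\ip{x}{\theta-\hat\theta}.
\]
Add the two displays and bound the variance by the second moment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\zeta=\sqrt{2\ln(6d)}$ and $\alpha=\sqrt{2\ell}-\zeta$. We may assume $\alpha>0$. Take $D_t=\BB$ for all $t$, and let $\QQ$ be the law of the game with parameter $0$ and standard Gaussian noise. For each of the $2d$ signed coordinate vectors $u$, define
\[
\mathcal A_u=\Big\{\sum_t\ip{x_t}{u}^2\le T/d,\ \ \sum_t\ip{x_t}{u}\le0\Big\}.
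\]
These events cover the sample space, so one of them has $\QQ(\mathcal A_u)\ge1/(2d)=3e^{-\zeta^2/2}$.

For this $u$, let $\PP$ be the law of the game with $\theta=\alpha\sqrt{d/T}\,u$. This vector lies in $\BB$ because $2d\ell\le T$. Lemma~\ref{lem:change} with $\alpha_t=\ip{x_t}{\theta}$ gives $\PP(\mathcal A_u)\ge2\delta$. On $\mathcal A_u$, the regret with respect to $\theta$ is at least $T\|\theta\|=\alpha\sqrt{dT}$, as claimed.
\end{proof}

\end{document}
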